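# The Positive Theory of Ground Terms Modulo C and AC Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When generalizations are compared by their ground instances, questions about them become positive (negation-free) first-order sentences about ground terms. We prove that this positive theory is decidable, with arbitrary quantifier alternation, for every finite many-sorted signature whose symbols are free, commutative (C) or associative-commutative (AC), the latter possibly with a unit. With negation, the ∃\*∀\* fragment is already known to be undecidable. Our proof shows that all models of Peano arithmetic satisfy the same positive sentences about ground terms. It gives no complexity bound.

For nominal terms with atom-variables over a finite signature of free, C and AC symbols, it follows that the semantic generality order is decidable if terms contain no abstractions, and term-variables carry no permutations and occur in no freshness constraint. Without these restrictions the order is undecidable when the signature is part of the input.

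## 1 Introduction

In the semantic approach to generalization [12, 14], a term $r$ is more general than $s$ if every ground instance of $s$ is an instance of $r$. Modulo equations, this differs from matching. Take a constant $a$ and an AC symbol $+$ as the whole signature. Then $a+Z$ is more general than $X+Y$, although no substitution maps the former to the latter. What holds is the sentence $\forall X,Y\,\exists Z\;(X+Y=a+Z)$.

Further questions add quantifiers. For instance, asking whether some variables of $r$ can be replaced by ground terms so that $r$ remains a generalization gives the prefix ∃\*∀\*∃\*. None of these questions needs negation. This work decides all such sentences.

**Contributions.** Our main result, Theorem 2, is that the positive theory of ground terms is decidable for finite many-sorted signatures of free, C and AC symbols, with optional units for the AC symbols. Section 6 applies it to a fragment of the nominal language of Nantes-Sobrinho, Schmidt-Schauß, Baumgartner and Kutsia [12]. It also shows that the inclusion test needed by their post-processing step is undecidable for the full language, when a finite signature is part of the input.

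**Related Work.** For ground terms modulo AC, the existential theory is decidable [2], whereas the $\Sigma_3$ fragment [16] and even the $\Sigma_2$ fragment [11] are undecidable. The *complement problem* asks whether some ground instance of $t$ is an instance of none of $t_1,\dots,t_n$. It is the negation of a positive ∀\*∃\* sentence. A solution was announced in [8], but the RTA list [13] records the problem as open, with special cases solved in [4, 9]. We know of no earlier procedure for higher alternation over signatures that mix AC symbols with non-constant free symbols.

Baader and Schulz [1] treat positive theories of free algebras with infinitely many generators, where a universal variable can be replaced by a fresh constant. The example above shows that this fails for ground terms. For a symbol that is only associative, the positive theory is undecidable [3].

Our proof uses classical tools: the preservation of positive formulas by surjective homomorphisms [10], indiscernible trees and finitely satisfiable types [15], and models of arithmetic [7].

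## 2 Preliminaries

### 2.1 Ground Terms, Letters and Multisets

A signature $\Sigma$ is finite and many-sorted, and every sort has a ground term. Each symbol is free, C or AC, and an AC symbol may have a constant as its unit. We write $T$ for the algebra of ground terms modulo these axioms. Terms are kept flattened, with units deleted below their symbols. A formula is *positive* if it is built from equations using $\wedge,\vee,\exists,\forall$.

To treat all symbols alike we introduce *ports*: one for each argument position of a free symbol, one for each C or AC symbol, and an extra one for each sort. A *letter* is a pair $e=(\kappa,t)$ of a port and a ground term of the matching sort. If $\kappa$ belongs to an AC symbol $f$, we require that $t$ is neither headed by $f$ nor the unit of $f$.

The *label* of $e$ consists of $\kappa$ and the head of $t$. Its *content* $[e]=[t]$ is the multiset of letters formed by the arguments of $t$ with their ports. Label and content determine the letter. A multiset is *admissible* as a content if it uses only ports of the head symbol, with exactly one letter in each free port, exactly two in a C port, and at least two in an AC port.

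For a multiset $b$ of letters, $b(e)$ is the multiplicity of $e$, $\operatorname{supp} b$ is the support, and $b|Z$ is the restriction to a set $Z$. A letter is identified with its singleton.

**Lemma 1.** Let $\varphi$ be an additive map on multisets that sends each letter $e$ to a letter with the same label and with content $\varphi[e]$. Sending $t$ to the term with the same head and content $\varphi[t]$ is a homomorphism.

*Proof.* This is immediate for free and C symbols. For an AC symbol $f$, let $v(t)$ be $[t]$ if $t$ has head $f$, the empty multiset if $t$ is the unit, and the letter $(f,t)$ otherwise. Then $f(t_1,t_2)=t_3$ holds iff $v(t_1)+v(t_2)=v(t_3)$, and $v$ commutes with $\varphi$. ∎

### 2.2 Ground Terms in Models of Arithmetic

Let $\operatorname{top} b$ be the largest letter of $b$ and $\operatorname{mult} b$ its largest multiplicity; both are $0$ if $b$ is empty. Here letters are coded by positive numbers so that $e>\max(\operatorname{top}[e],\operatorname{mult}[e])$. Fix an increasing function $G$, definable in Peano arithmetic (PA), with $G(x)>2x$ and
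$$e\le G(\max(\operatorname{top}[e],\operatorname{mult}[e])).$$

Every model $U$ of PA has its own letters, multisets and term algebra $T^U$. The words *finite* and *infinite* are always meant externally, so an infinite number is a nonstandard one. We write $u\ll v$ if $G^k(u)\le v$ for all standard $k$. By induction in $U$, every label occurring in $U$ belongs to a standard letter.

We use the following standard facts [7].

- The additive reduct of $U$ is an elementary extension of $(\mathbb N,+)$. Every Presburger formula is equivalent to a Boolean combination of linear inequalities and congruences. Hence additive maps sending $1$ to $1$ preserve Presburger formulas. A satisfiable Presburger formula has a solution bounded by a standard multiple of one plus its largest parameter.
- Let $A\prec U$. A set definable over $A$ with only finitely many elements in $A$ is contained in $A$. If $A$ is nonstandard, a formula over $A$ true of all standard numbers is true of an infinite element of $A$ (*overspill*).
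- Every countable model has a proper countable elementary end extension (MacDowell–Specker).

From now on, $U$ and $V$ are $\aleph_1$-saturated models of PA. Thus countably many first-order conditions, in countably many unknowns, are solvable whenever every finite subset is. In particular, if $u\ll v$, then $u\ll w\ll v$ for some $w$.

## 3 The Positive Decision Problem

We study the following problem.

> **Given:** A signature $\Sigma$ as in Section 2.1 and a positive sentence $\psi$.
>
> **Decide:** Whether $T\models\psi$.

**Theorem 2 (Decidability).** For finite many-sorted signatures with inhabited sorts and with free, C and AC symbols, the latter possibly with units, the positive decision problem is decidable.

**Example 3.** Let one sort consist of the positive integers, generated by $1$ and an AC symbol $\oplus$. Let a free symbol $g$ map it to a second sort with an AC symbol $+$. The sentence
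$$\forall m\,\exists X\,\forall n\,\exists k,Y\;\big(n=m\oplus k\ \vee\ X=g(n)+Y\big)$$
is true. However, $X$ must contain $g(1),\dots,g(m)$, so no finite set of terms in $m$ supplies the witnesses.

**Idea of the proof.** We show that positive sentences true in $T^U$ are true in $T^V$. To do so, we build a homomorphism from a countable part of $T^U$ to $T^V$ that can always be extended to reach any prescribed element.

A multiset of $U$ with infinitely many unconstrained letters is sent to one containing every sufficiently small letter with infinite multiplicity. This reserve provides room for the images of later letters.

A prescribed multiset of $V$ need not have such a reserve. Its preimage is a copy of a homogeneous sample of it. Homogeneity lets a later letter of the copy borrow the image of an earlier one.

## 4 States

Throughout, $A\prec U$ is countable and nonstandard.

### 4.1 Forests and Surrogates

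A *template* is a finitely branching rooted tree, possibly infinite, whose edges are *single* or *multiple*. For a linear order $I$, an *$I$-position* is a finite path from the root in which each multiple edge carries an index from $I$. The underlying path is its *address*. A position ending in a multiple edge is a *slot*.

Two tuples of positions are *similar* if their correspondence extends to a bijection between their sets of prefixes that preserves addresses, the prefix relation, and the order of the indices of sibling slots with the same address. They are *similar over $K$* if they remain similar when the positions in $K$ are appended to both.

A *tree in $U$* consists of a template, an infinite $\nu\in U$, and a letter-valued function $p\mapsto x_p$ coded in $U$, whose arguments of standard length are exactly the $[0,\nu)$-positions. Only these arguments are called positions, and their values are called *nodes*. For a letter $e$ and a tuple $\bar\xi$ of positions, let $\mu_e(\bar\xi)$ be the tuple of multiplicities $[x_\xi](e)$.

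**Definition 4 (Forest).** A *forest over $A$* is a finite family of trees, coded in $A$, with the following properties.

- **(F1)** The letters of $[x_p]$ are the $x_q$ with $q$ a child of $p$. Distinct slots with the same address have distinct nodes.
- **(F2)** If $x_p=x_q$, this letter is definable from $A$ and the longest common prefix of $p$ and $q$. If $p,q$ are in different trees, it lies in $A$.
- **(F3)** For every letter $e$, parameter-free Presburger formula $\chi$ and tuple of addresses, there is a finite set $K$ of positions such that, for $\bar\xi$ with these addresses, the truth of $\chi(\mu_e(\bar\xi))$ depends only on the similarity class of $\bar\xi$ over $K$.

A position outside $A$ has a shortest prefix outside $A$, called its *block*. A block is a slot whose parent is in $A$ and whose index $i$ is not. By (F2), all positions of a node outside $A$ lie in the same block.

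The index $i$ determines a cut of $A$. In each such cut, fix a *splitting point* $s\in U$. A *surrogate* of a finite tuple $\bar\xi$ is a similar tuple $\bar\xi^*$ in $A$ such that:

- prefixes lying in $A$ are unchanged;
- each block index $i$ is replaced by some $i^*<i$ if $i<s$, and by some $i^*>i$ if $i\ge s$.

A statement holds *for close surrogates* if, for some finite subset of $A$, it holds whenever no element of this subset lies in a closed interval between $i^*$ and $i$.

**Lemma 5 (Surrogates).**

1. For each block $\beta$ of $\bar\xi$, let $u_\beta$ be a finite tuple in $U$ containing the positions of $\bar\xi$ in $\beta$, and let $\alpha_\beta$ be a formula over $A$ true of $u_\beta$. There are tuples $r_\beta(u_\beta)$ in $A$ satisfying $\alpha_\beta$ that yield an arbitrarily close surrogate of $\bar\xi$.
2. Let $\chi$ be a Presburger formula with parameters in $U$. Then $\chi(\mu_e(\bar\xi^*))$ has the same truth value $\chi^\infty(\bar\xi)$ for all close surrogates. For fixed addresses, this value depends only on the similarity class of $\bar\xi$ over a finite set. If $e$ and the parameters are in $A$, it is the truth value of $\chi(\mu_e(\bar\xi))$.

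*Proof.* (1) Suppose a formula over $A$ holds of $i\notin A$, and $d<i<d'$ with $d,d'\in A$. Its least solution above $d$ and its greatest solution below $d'$ belong to $A$ and lie on either side of $i$. Apply this to the statement that a suitable tuple with block index $i$ exists. Treat the blocks in turn so as to retain their order.

(2) First, (F3) extends to formulas with parameters. Indeed, a nontrivial condition $\ell(\mu_e(\bar\xi))\le n$, with $\ell$ linear, is equivalent to $\ell(\mu_e(\bar\xi))\le\ell(\mu_e(\bar\xi_0))$, where $\bar\xi_0$ maximizes $\ell$ subject to the condition.

Take a prefix-closed $K$ for $\chi$. Let $K^\flat$ consist of $K\cap A$ and of the blocks of $K$ with their indices replaced by the splitting points. In a close surrogate, no position lies in a block of $K$, and no member of $K$ lies at or below a moved block. Comparisons with $K\cap A$ are unchanged. A slot of $\bar\xi^*$ precedes a sibling block of $K$ exactly when the original slot precedes the corresponding member of $K^\flat$. Hence the class of $\bar\xi$ over $K^\flat$ determines the class of $\bar\xi^*$ over $K$.

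If $e$ and the parameters lie in $A$, elementarity lets us take $K\subseteq A$. Close surrogates are then similar to $\bar\xi$ over $K$. ∎

### 4.2 The Invariant

Fix a forest over $A$. A multiset is *plain* if its support is covered by the contents of finitely many nodes $x_p$ with $p\in A$.

A multiset is *$N$-rich above $m$ at port $\kappa$* if it has at least $N$ distinct letters $\ge m$ of port $\kappa$ that are not values of the forest at arguments of length $\le N$. It is *rich* if this holds for every standard $N$.

**Lemma 6 (Retraction).** Let $u$ be a finite tuple in $U$ satisfying a formula over $A$ and finitely many richness statements about its entries. Some tuple $r(u)$ in $A$ satisfies the same formula and richness statements.

*Proof.* For each standard $N$, there is in $A$ a tuple satisfying the formula and the $N$-richness statements. By overspill, there is one for an infinite $N$. ∎

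We regard $r$ and $r_\beta$ as maps on the entries of these tuples. They will always fix the entries in $A$ and preserve the finitely many first-order facts that we use.

**Definition 7 (State).** A *state* consists of the following data.

- A countable nonstandard $A\prec U$ and a forest over $A$.
- Numbers $0=m_0<\dots<m_g$ in $A$, and infinite numbers $Q_0\le\dots\le Q_g$ in $V$. The *level* of $m\in U$ is the largest $i$ with $m_i\le m$, and $Q(m)$ denotes $Q_i$ for this $i$.
- A map $\Theta:A\to V$ with $Q_i\ll\Theta(m_i)$, and with $G(\Theta(m))\le\Theta(m')$ for $m<m'$.
- A map $\varphi$ from the multisets of $A$ to those of $V$.

For all multisets $b$, letters $e$ and numbers $m,n$ in $A$, we require:

- **(S1)** $\varphi$ is additive, and $\varphi(b)$ uses only ports used by $b$.
- **(S2)** $\varphi(e)$ is a letter with the label of $e$ and content $\varphi[e]$. Moreover, $\varphi(ne)=\theta_e(n)\varphi(e)$ for some number $\theta_e(n)$.
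- **(S3)** $\operatorname{top}\varphi(b)\le\Theta(\operatorname{top}b)$ and $\operatorname{mult}\varphi(b)\le Q(\max(\operatorname{top}b,\operatorname{mult}b))$.
- **(S4)** If $b$ is plain, then $\operatorname{top}\varphi(b)\le Q(\operatorname{top}b)$.
- **(S5)** If $b$ is rich above $m$ at $\kappa$, every letter $\le\Theta(m)$ of port $\kappa$ has infinite multiplicity in $\varphi(b)$.

A state *extends* another if its map $\varphi$ does.

Each $\theta_e$ is additive and sends $1$ to $1$, so it preserves Presburger formulas. Call a letter *rigid* if its height is standard and its content is hereditarily of finite support. By induction on height, $\varphi$ maps the rigid letters of $A$ injectively to rigid letters.

## 5 Extending States

Given a state, fix $Q'_0\le\dots\le Q'_g$ with $Q_i\ll Q'_i\ll\Theta(m_i)$. These will be the bounds of the next state. We write $Q'(m)$ accordingly.

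### 5.1 Finite Approximations

To construct $\varphi'$ and $\Theta'$ on a countable $A'\supseteq A$, it suffices by saturation to satisfy finitely many of the required conditions at a time. Here (S5) is read as a family of standard lower bounds, and the conditions include $\varphi'(a)=\varphi(a)$ for $a\in A$.

Such a finite part mentions a finite set $M$ of multisets, and requires (S2) for a finite set $C_0$ of letters. For each $e\in C_0$, write $[e]$ as a sum of one letter per free port, two letters per C or AC port, and a possible remainder in the AC port. Let $C$ consist of $C_0$ and these letters. Add to $M$ the letters of $C$, the contents $[e]$, the remainders and the partial sums. If $\varphi'$ satisfies (S1) on $M$ and sends $C$ to letters, then $\varphi'[e]$ is admissible.

To *complete* a letter $c\in C$ means to define $\varphi'(c)$ as follows. If $c\in C_0$, take the letter with the label of $c$ and content $\varphi'[c]$. Otherwise, take a standard letter with that label. If (S3) holds for $[c]$, the choice of $G$ gives $\varphi'(c)\le\Theta'(c)$ in the first case, and this bound is trivial in the second.

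A *profile* is a vector $z=(z_b)_{b\in M}$ of numbers with $z_b+z_{b'}=z_{b''}$ whenever $b+b'=b''$ in $M$. Every letter $t$ of $U$ has the profile $z(t)=(b(t))_{b\in M}$.

**Lemma 8 (Raising the Bound).** A state exists. For every $y\in V$, every state has an extension whose last bound is at least $y$.

*Proof.* Let $A'\prec U$ be a proper countable elementary end extension of $A$. Keep the forest, and choose $m_{g+1}\in A'\setminus A$ and $Q'_{g+1}\ge\max(y,Q'_g)$. By saturation, extend $\Theta$ to $\Theta'$ with the required growth and with all new values $\gg Q'_{g+1}$.

Fix $M$ and $C$. Consider each required instance of (S5), for $b,m,\kappa$ and a standard bound $k$, in which $m\notin A$. Choose a separate letter $t\notin C$ of $b$ with $t\ge m$ and port $\kappa$. Let $R_t$ contain every letter $\le\Theta'(m)$ of port $\kappa$ exactly $k$ times.

Let $D$ consist of these letters and of $C\setminus A$. For $c\in C\setminus A$, let $R_c$ be the completed letter $\varphi'(c)$. For $c\in D$, choose a standard profile $z^c$ with the same zeros as $z(c)$, and with $z^c_c=1$ if $c\in C$.

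Let $b^-$ be $b$ without the letters of $C\setminus A$. Apply Lemma 6 to the $b^-$, preserving additive relations, ports, plainness, comparisons with the relevant elements of $A$, and richness above the relevant $m\in A$. Put
$$\varphi'(b)=\varphi(r(b^-))+\sum_{c\in D}z^c_bR_c .$$

The $c$-summand vanishes unless $c\le\operatorname{top}b$, so letters can be completed in increasing order. All letters of $D$ are above $A$. Hence the sum vanishes for $b\in A$ and for plain $b$, which gives agreement with $\varphi$ and (S4). For $b=nc$ with $c\in C$, only one summand remains. Conditions (S1) and (S2) follow.

Each summand obeys the bound on letters in (S3), and the sum adds only standard multiplicities. Finally, (S5) is supplied by the first term if $m\in A$, and by $R_t$ otherwise.

To obtain an initial state, take any countable nonstandard $A'\prec U$, the empty forest and a single level. Use the same construction with $A=\emptyset$ and without the first term. ∎

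### 5.2 Sampling a Letter of $V$

Fix a state and a letter $y\le Q_g$ of $V$. Let $B$ be a countable set containing $y$, the image of $\varphi$, and all $Q_i,Q'_i$. Divide the support of a content into *classes* according to the port and to the interval $(Q'_{i-1},Q'_i]$, where $Q'_{-1}=0$.

**Lemma 9 (Sampling).** There are a template and letters $y_p$, indexed by its $\mathbb Q$-positions, with $y$ at the root and $y_q\in\operatorname{supp}[y_p]$ for each child $q$ of $p$, such that:

1. Similar tuples have the same type over $B$.
2. The single children of $p$ carry distinct letters. These include all letters of finite classes and, if $[y_p]$ is nonempty, its largest letter and a letter of maximal multiplicity.
3. Each infinite class has a *light* multiple edge, whose slots carry letters of that class. Either it also has a *heavy* edge, whose slots carry letters of the class of infinite multiplicity, or its letters not carried by single children have a common standard bound on their multiplicities. There are no other multiple edges.
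4. If $q$ is a slot, then $y_q\notin B$, and $y_q\ne y_{q'}$ for all $q'\ne q$.

*Proof.* We first use indices from $\mathbb N$. Given a letter $u$, choose single children as in (2). If a class has only finitely many letters of infinite multiplicity, make them single children too. The remaining multiplicities in this class form a definable set of standard numbers, and so have a standard bound.

For each light edge, choose an infinite sequence of distinct letters of the class, all with the same type over $B\cup\{u\}$. Do likewise for a heavy edge in each class with infinitely many letters of infinite multiplicity. Such sequences exist by saturation. Make all choices uniformly in the type of $u$ over $B$, and iterate from $y$. Letters with the same address then have the same type, so we obtain a template.

Now fix a nonprincipal ultrafilter on $\mathbb N$. Given a finite prefix-closed set of $\mathbb Q$-positions, list its slots lexicographically and replace their last indices by $k_1,\dots,k_s\in\mathbb N$. Declare a formula over $B$ true if it holds for almost all $k_1$, for almost all $k_2$, and so on. These types are compatible under restriction and invariant under similarity. Realizing them gives (1)–(3), and sibling slots with the same address remain distinct.

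For (4), similarity and this distinctness give $y_q\notin B$. If $q$ is a proper prefix of $q'$, then $y_{q'}<y_q$. Otherwise, a small change of the last index of $q$ preserves the similarity class of $(q,q')$. So $y_q=y_{q'}$ would make two sibling slots equal. ∎

The *weight* $w_q$ of a child $q$ of $p$ is $1$ if $q$ is a light slot, and $[y_p](y_q)$ otherwise. Write $p\sim q$ if $p=q$, or if $y_p=y_q$ is rigid. Call $p$ *known, with letter $e$*, if $y_p=\varphi(e)$ for a rigid $e\in A$. Slots are not known.

These notions are invariant under similarity. We therefore also use them for $[0,\nu)$-positions, by passing to a similar tuple of $\mathbb Q$-positions.

### 5.3 Copying the Sample to $U$

Call the forest of the given state *old*.

**Lemma 10 (Copying).** There is a tree $(x_p)$ in $U$ with the template of Lemma 9, such that $x_p$ has the label of $y_p$ and $[x_p]=\sum_q n_qx_q$, summed over the children $q$ of $p$, with the following properties.

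- **(a)** If the positions $\bar q$ are $\sim$-equivalent and not known, then $n_{\bar q}$ has the Presburger type of $w_{\bar q}$. Every integer linear form in $n_{\bar q}$ has absolute value either standard or above $A$.
- **(b)** Let $e\in A$, let $\bar q$ be a possibly empty tuple of known positions with letter $e$, and let $\bar\xi$ be old positions. For a Presburger formula $\chi$ over $A$, the statement $\chi(n_{\bar q},\mu_e(\bar\xi))$ holds in $U$ iff
 $$(\theta_e\chi)\big(w_{\bar q},\theta_e\mu_e(\bar\xi^*)\big)$$
 holds in $V$ for close surrogates. Here $\theta_e\chi$ is $\chi$ with its parameters mapped by $\theta_e$.
- **(c)** $x_p=x_q$ iff $p\sim q$.
- **(d)** If $p$ is known with letter $e$, then $x_p=e$. Otherwise $x_p$ is neither in $A$ nor an old node.
- **(e)** $y_p\le Q'(x_p)$.
- **(f)** Adding this tree to the old forest gives a forest over every countable $A'\prec U$ containing $A$ and the code of the tree.

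*Proof.* **Choosing finitely many numbers.** A finite part of (a) asks for a solution of a Presburger formula at which certain linear forms exceed a given $d\in A$ in absolute value. The weights provide a solution for every standard $d$. Hence there is one for every $d$.

For (b), choose $\bar n^0$ in $U$ whose Presburger type over $A$ corresponds under $\theta_e$ to that of $w_{\bar q}$. Let $\chi^\infty(\bar\xi)$ be the value of $\chi(\bar n^0,\mu_e(\bar\xi^*))$ for close surrogates. By Lemma 5, this is a definable condition on $\bar\xi$ for fixed addresses. It depends on $\bar q$ only through its similarity class. We need $\bar n$ satisfying
$$\forall\bar\xi\;\big(\chi(\bar n,\mu_e(\bar\xi))\leftrightarrow\chi^\infty(\bar\xi)\big). \tag{1}$$

It suffices to treat finitely many atomic formulas $\chi$. For an inequality, only the tightest constraint from each of the definable sets $\chi^\infty$ and $\neg\chi^\infty$ matters. For a congruence, one constraint per residue from each set suffices. So only finitely many tuples $\bar\xi$ need be considered.

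The existence of a suitable $\bar n$ for these tuples is a Presburger statement over $A$. It holds at their close joint surrogates, with witness $\bar n^0$. By Lemma 5(2), it holds at the tuples themselves.

**Constructing the tree.** Call a position *deep* if the template has infinite height below its address. We impose the following countably many first-order conditions on a coded tree:

- an infinite $\nu$, and the required shape, labels and contents;
- (a) and (1), for all tuples in each similarity class;
- nodes at deep positions are pairwise distinct and above $A$.

To satisfy a finite part, take a large standard $N$ and use $N$ indices. Cut the template at deep positions of length $N$, retaining the finite subtrees elsewhere. Choose the numbers for each $\sim$-class as above. We may require them to be positive, and to equal $1$ or $2$ exactly when the weights do. This makes all contents admissible.

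At the cut positions, put letters with the required labels whose heights are sufficiently large and differ pairwise by more than $N$. Such letters exist: along an infinite path some label repeats, which gives a context that can be iterated. Distinct deep positions now receive letters of distinct, large heights. Saturation gives the tree, with (a) and (b).

**Property (c).** Deep positions are settled, because all other nodes have standard height. For the others, use induction on height.

If $p$ and $q$ are rigid, compare their children. Within one $\sim$-class, (a) or (b) says that two numbers $n_{q'}$ are equal exactly when the weights are. This proves (c) in this case.

If $p$ is not rigid, it has a slot descendant $p'$. An equality $x_p=x_q$ gives $x_{p'}=x_{q'}$ for a descendant $q'$ of $q$ at the same relative depth. By induction and Lemma 9(4), $p'=q'$, so $p=q$.

**Property (d).** The first claim follows by induction from (b) and the injectivity of $\varphi$ on rigid letters. The second is clear for deep positions, since the old nodes are bounded by an element of $A$.

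Otherwise, use induction and suppose that $x_p$ is in $A$ or is an old node. If it is an old node, so are its children. If it is in $A$, its content has only finitely many letters in $A$, since by induction slots contribute none. Thus all its letters are in $A$. In both cases all children $q$ are known, and in particular single.

Each $n_q$ is in $A$. This is clear if $x_p\in A$. If $x_p=x_\xi$ is an old node, then (b) turns $n_q=[x_\xi](x_q)$ into $w_q=\theta_{x_q}(k)$ for some $k\in A$, and then gives $n_q=k$. Thus $x_p$ is a rigid letter of $A$ with $\varphi(x_p)=y_p$, so $p$ is known.

**Property (e).** At level $g$, use $y_p\le y\le Q_g$. Suppose $x_p<m_{i+1}$. Then $p$ is not deep, and we show by induction on height that $y_p\le G^k(Q_i)$ for some standard $k$.

The largest letter of $[y_p]$ is carried by a child, so it is bounded by induction. The largest multiplicity is the weight of a single child $q$, with $n_q<m_{i+1}$. If $q$ is known, (b) and (S3) give $w_q\le\theta_{x_q}(m_{i+1}-1)\le Q_i$. Otherwise $w_q$ is standard by (a). The choice of $G$ finishes the induction.

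**Property (f).** Condition (F1) follows from (c) and Lemma 9(4). A letter shared with the old forest lies in $A$, by (d).

Suppose two distinct new positions $p\sim q$ have longest common prefix $\zeta$. Any two positions below $\zeta$ with the address of $p$ can be paired with a common $q'$ so that both pairs are similar to $(p,q)$, using $\mathbb Q$-indices. Hence all these positions carry the same node, which is definable from $\zeta$ and the tree. This proves (F2).

For (F3), there are three cases. If $e$ is the letter of a known position, use (1) and Lemma 5(2). If $e$ is any other new node, it occurs in no old content; use (a) and (c), with a position of $e$ in $K$. If $e$ is not a new node, it occurs in no new content, and the old (F3) applies. ∎

### 5.4 Reaching the Sampled Letter

**Lemma 11 (Extension).** If $y\le Q_g$ is a letter of $V$, the state has an extension with $y$ in its image.

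*Proof.* Keep the $m_i$, use the bounds $Q'_i$, and add the tree of Lemma 10. Let $A'\prec U$ be countable and contain $A$ and the code of this tree. We also require that the new root is sent to $y$. Fix $M,C_0,C$ as in Section 5.1, with this root in $C_0$.

Choose a finite prefix-closed set $W$ of positions in $A'$. It should contain a position of each node in $C$, and witnesses for every required instance of plainness. For $p\in W$, add $[x_p]$ to $M$. Add $x_p$ and the letters at its single children to both $C$ and $M$.

For each multiple edge leaving a new $p\in W$, choose a slot in $A'$ whose letter is outside $C$. Call this letter a light or heavy *representative*. Identify the finitely many new positions just mentioned with a similar tuple of $\mathbb Q$-positions.

We use the following sets. Blocks are taken in the old forest, relative to $A$.

- $C_A=C\cap A$.
- For a block $\beta$ meeting $W$, the set $Z_\beta$ consists of $x_p$ and the letters of $[x_p]$, for all $p\in W$ in $\beta$, except those in $C_A$.
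- $Z$ is the union of the $Z_\beta$, of $C\setminus A$, and of $\operatorname{supp}[x_p]\setminus C_A$ for all new $p\in W$.
- $D$ consists of the representatives and of the letters in $C$ that are neither in $A$ nor old nodes.

The set $Z$ is bounded and definable over $A'$. It is disjoint from $A$, by (F1) and Lemma 10(d). The $Z_\beta$ are pairwise disjoint and contain no new nodes. Also $D\subseteq Z$, and $D$ contains no old nodes.

**Step 1: the background.** Each $t\in Z$ has a *twin*: a letter $\tilde t\ge t$, outside $Z\cup A'$, with the same type over $A$.

Indeed, consider a set definable over $A$ that contains $t$. If it is unbounded, it has infinitely many elements above $Z$. If it is bounded, its largest, second largest, and subsequent elements lie in $A$, so they exceed $t$ and avoid $Z$. Saturation now gives a twin.

Because $t$ and $\tilde t$ have the same type, there is a profile that agrees with $z(t)$ on $M\cap A$ and has the same zeros and levels as $z(\tilde t)$. For each $t\in Z$, choose the least profile with this property for some letter $\tilde t\ge t$ of the same port outside $Z\cup C_A$. This choice is definable over $A'$.

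Define $\hat b\in A'$ by these profiles on $Z$, by zero on $C_A$, and by $b$ elsewhere. The family $(\hat b)_{b\in M}$ has the following properties.

- It satisfies the additive relations of $M$.
- For $a\in M\cap A$, the multiset $\hat a$ is $a$ without $C_A$.
- $\hat b$ uses only ports of $b$, and $\operatorname{top}\hat b\le\operatorname{top}b$. The level of $\operatorname{mult}\hat b$ is at most that of $\operatorname{mult}b$.
- If $\operatorname{supp}b\subseteq Z\cup C_A$, then $\hat b=0$.
- If $b$ has a plainness witness in $W$, then $\hat b$ is plain in the old state.

For the last property, a letter of $b$ outside $Z\cup C_A$ lies in a content $[x_p]$ with $p\in W$ an old position in $A$. This content belongs to $M\cap A$, so the condition on zeros gives the same covering for the letters of $\hat b$ in $Z$.

If $b$ is rich above $m$ in the new forest, then $\hat b$ is rich above $m$ in the old one, at the same port. Further, fix a twin $\tilde c$ for each $c\in D$. If $b(\tilde c)>0$, then $\hat b$ is rich above $c$ at the port of $c$, since $\tilde c$ is neither in $A'$ nor an old node.

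Apply Lemma 6 to the $\hat b$, the letters of $D$ and all relevant numbers. Preserve these richness statements, the first-order properties above, order and levels. Put $\Theta'(m)=\Theta(r(m))$.

**Step 2: letters of $A$ and old blocks.** Let $e\in C_A$. Consider the statement that there is a profile $z$ such that:

- $z$ has the same zeros as $z(e)$ and agrees with it on $M\cap A$;
- $z_b<m_{i+1}$ whenever $b(e)<m_{i+1}$;
- $z_{[x_p]}=[x_p](e)$ for all $p\in W$.

View this as a Presburger formula over $A$ in the last group of multiplicities. It is true, so Lemma 10(b) transfers it to $V$ at close surrogates.

By Lemma 5(1), choose maps $r_\beta$ giving surrogates close enough for all $e\in C_A$. We obtain profiles $z^e$ in $V$ with the same zeros as $z(e)$, such that
$$z^e_a=\theta_e(a(e))\quad(a\in M\cap A),\qquad z^e_{[x_\xi]}=\theta_e([r_\beta x_\xi](e))\quad(\xi\in W\text{ in }\beta).$$
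Also $z^e_{[x_p]}=w_q$ when $q$ is a child of a new $p\in W$ with $x_q=e$. We have $z^e_b\le\theta_e(m_{i+1}-1)$ when $b(e)<m_{i+1}$. All entries can be taken below a standard multiple of $Q_g$.

We include the $b|Z_\beta$ in the domain of $r_\beta$, and preserve their definitions, additive relations, ports and levels, as well as the labels and contents of the nodes involved. We also preserve the fact that $Z_\beta$ avoids $C_A$, and the fact that its letters occur below or at $\beta$ and nowhere else, among old positions of length at most one more than the longest in $W$.

The sets $r_\beta Z_\beta$ are then pairwise disjoint and avoid $C_A$. Each $r_\beta(b|Z_\beta)$ is plain in the old state.

Let $b^\circ$ be $r(\hat b)$ without the letters of all $r_\beta Z_\beta$. Only old nodes of bounded depth are deleted, so richness persists. For $a\in M\cap A$,
$$a=a|C_A+\sum_\beta r_\beta(a|Z_\beta)+a^\circ. \tag{2}$$

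**Step 3: letters of $D$.** Let $c\in D$ not be a heavy representative. We claim that there are profiles $z^c$ and $\hat z^c$ in $V$ such that:

- $z^c$ has the same zeros as $z(c)$, and $z^c_c=1$ if $c\in C$;
- $z^c_{[x_p]}=w_q$ whenever $q$ is a child of a new $p\in W$ with $x_q=c$;
- $z^c_b$ is standard whenever $b(c)$ is bounded by an element of $A$;
- $\hat z^c$ is standard, has the same zeros as $z(\tilde c)$, and agrees with $z^c$ on $M\cap A$.

Omit the standardness requirements and replace each $w_q$ by $n_q$. The resulting conditions hold in $U$ with $z^c=z(c)$, because $\tilde c$ is a twin. They form a Presburger formula $\rho(\bar n,\bar u)$, where $\bar u$ lists the coordinates of $z(c)$ that are bounded by $A$ and the other coordinates are existentially quantified.

Eliminate quantifiers. By Lemma 10(a), each linear form in $\bar n$ is either standard or outweighs every tuple bounded by $A$. On such tuples, $\rho(\bar n,\cdot)$ is therefore equivalent to a parameter-free formula, and so has a standard solution $\bar u_0$. Then $\rho(\bar w,\bar u_0)$ holds in $V$.

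The coordinates in $M\cap A$ are among $\bar u_0$, so $\hat z^c$ can be chosen standard. This proves the claim. Again, $z^c$ can be bounded by a standard multiple of $Q_g$.

Now let $c$ be a heavy representative with parent $p$. By Gordan's lemma, $z(c)$ is a nonnegative combination of finitely many standard profiles. Its coordinate $[x_p](c)$ is above $A$. Hence one of these profiles has a coefficient above $A$ and a positive coordinate $k$ at $[x_p]$. Take it as $z^c$, and put $\hat z^c=0$. Then $z^c_b=0$ whenever $b(c)$ is bounded by $A$.

We next assign a multiset $R_c$ of $V$ to each $c\in D$. If $c=x_q\in C$ is a new node, let $R_c=y_q$; this is well defined by Lemma 10(c). If $c\in C$ is not a node, let $R_c$ be its completed letter.

For a new $p\in W$, consider the remainder
$$[y_p]-\sum_{q\text{ child of }p,\ x_q\in C}w_qy_q .$$
It is supported on infinite classes. If a class has no heavy edge, assign its part of the remainder to its light representative. Otherwise, write this part as $kR+R'$ with $\operatorname{mult}R'<k$, where $k$ is as above. Assign $R$ to the heavy representative and $R'$ to the light one.

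In all cases, $R_c$ has the port of $c$. Its multiplicities have a standard bound unless $c$ is heavy, and are then at most $Q_g$. If $c$ is a new node, then
$$\operatorname{top}R_c\le Q'(c)\le\Theta'(c). \tag{3}$$
For $c\in C$, this is Lemma 10(e). For a representative of a class in $(Q'_{i-1},Q'_i]$, the same lemma shows that $c$ has level at least $i$.

**Step 4: the map.** Define
$$\varphi'(b)=\sum_{e\in C_A}z^e_b\,\varphi(e)+\sum_\beta\varphi\big(r_\beta(b|Z_\beta)\big)+\varphi(b^\circ)+\sum_{c\in D}(z^c_b-\hat z^c_b)\,R_c. \tag{4}$$

The $c$-summand vanishes unless $c\le\operatorname{top}b$, because $\tilde c\ge c$. We can therefore complete the letters in increasing order, checking nonnegativity, (S1) and (S3) as we go. In particular, $\operatorname{top}R_c\le\Theta'(c)$ for every $c$ already used.

*Nonnegativity and (S5).* If $\hat z^c_b>0$, then $b(\tilde c)>0$, so $b^\circ$ is rich above $r(c)$ at the port of $c$. By the old (S5), $\varphi(b^\circ)$ has infinite multiplicity at every letter of $R_c$. Only standard amounts are subtracted, so (4) is a multiset. The same observation, with the other richness statements of Step 1, proves (S5).

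*(S1) and agreement with $\varphi$.* Every summand respects the additive relations and uses only ports of $b$. For $a\in M\cap A$, the last sum vanishes, and (2) gives $\varphi'(a)=\varphi(a)$.

*(S3).* The letters of the first and third terms are at most $\Theta'(\operatorname{top}b)$ by the old (S3). Those of the second are at most $Q(\operatorname{top}b)$ by the old (S4). The fourth term obeys the bound because $c\le\operatorname{top}b$.

Let $i$ be the level of $\max(\operatorname{top}b,\operatorname{mult}b)$. The first three terms have multiplicities bounded by a standard multiple of $Q_i$. If $i<g$, all $b(c)$ are bounded by $A$, so the fourth term has standard multiplicities. If $i=g$, its multiplicities are bounded by a standard multiple of $Q_g$. The total is at most $Q'_i$.

*(S4).* Let $b$ have a plainness witness in $W$. The old (S4) bounds the second and third terms. A letter $e\in C_A$ of $b$ is either a known new node or occurs in an old content. In the first case use Lemma 10(e). In the second, $e$ is plain in the old state by elementarity. Positive contributions to the fourth term come from new nodes in $b$, and (3) bounds them.

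*(S2).* If $\operatorname{supp}b\subseteq Z\cup C_A$, then $b^\circ=0$ and all $\hat z^c_b$ vanish. Hence a letter of $C$ is sent to a letter with the same label, and its multiples are sent to multiples of that letter. It remains to check contents. This is already done for letters of $A$ and for completed letters.

For $\xi\in W$ in a block $\beta$, formula (4) gives $\varphi'(x_\xi)=\varphi(r_\beta x_\xi)$ and $\varphi'[x_\xi]=\varphi[r_\beta x_\xi]$, as required.

For a new $p\in W$, the children whose letters are in $C$ contribute $\sum w_qy_q$. The representatives of $p$ contribute exactly the remainder. Other representatives do not occur in $[x_p]$, by Lemmas 9(4) and 10(c). Thus $\varphi'[x_p]=[y_p]$ and $\varphi'(x_p)=y_p$. In particular, the root is sent to $y$.

Every finite part of the requirements is satisfiable, so saturation gives the extended state. ∎

### 5.5 Correctness of the Decision Procedure

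*Proof of Theorem 2.* We show by induction on a positive formula $\psi$ that, for every state and all terms $\bar t$ in $A$,
$$T^U\models\psi(\bar t)\quad\Longrightarrow\quad T^V\models\psi(\varphi\bar t).$$

Equations are handled by Lemma 1, and the cases $\wedge,\vee$ are immediate. An existential quantifier has a witness in $A$, since $A\prec U$.

For a universal quantifier, take any term of $T^V$ and regard it as a letter $y$ with the extra port of its sort. By Lemmas 8 and 11, some extension of the state gives $y$ a preimage, necessarily of the same sort. Apply the induction hypothesis in that state.

A state exists, so every positive sentence true in $T^U$ is true in $T^V$. Every model of PA has an $\aleph_1$-saturated elementary extension, and $U,V$ were arbitrary. Hence all models of PA agree with $\mathbb N$ on the arithmetical sentence expressing $T\models\psi$.

By the completeness theorem, PA proves this sentence or its negation. The sentence is computable from $\Sigma$ and $\psi$. Searching for either proof terminates, and the answer is correct because $\mathbb N\models\mathrm{PA}$. ∎

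## 6 Generalization Problems with Atom-Variables

In the language of [12], terms may contain abstractions, atom-variables, and permutations suspended on variables. A *term-in-context* $(\nabla,s)$ adds a finite set $\nabla$ of freshness constraints. Its semantics $[\![\nabla,s]\!]$ is the set of ground instances respecting $\nabla$, modulo $\alpha$-equivalence and the axioms. Generality is inclusion of these sets.

**Corollary 12.** Consider finite signatures of free, C and AC symbols. Suppose that no term contains an abstraction or a permutation suspended on a term-variable, and that no context contains a term-variable. Then
$$[\![\nabla,s]\!]\subseteq[\![\Delta_1,t_1]\!]\cup\dots\cup[\![\Delta_n,t_n]\!]$$
is decidable.

*Proof.* As a $\Sigma$-algebra, the ground nominal terms are freely generated, modulo the axioms, by two countably infinite sets: the atoms and the abstractions. Represent these by two free symbols applied to the integer sort of Example 3.

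Disequality of integers is positive, since $n\ne m$ iff $\exists k\,(n=m\oplus k\vee m=n\oplus k)$. So every equality pattern of atom-variables, and its failure, is positively expressible. Such a pattern decides the context and reduces each suspension to an atom-variable. The inclusion is therefore a positive sentence, and Theorem 2 applies. ∎

The restrictions cannot all be dropped.

**Theorem 13.** Inclusion between two unrestricted terms-in-context is undecidable when the input includes a finite signature with one AC symbol and otherwise free symbols.

*Proof.* It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling [5]. Given such a set, take an AC symbol $+$, a free pairing symbol, and a free ternary symbol $r_\tau$ for each tile $\tau$.

Consider sums of records $r_\tau(a,b,c)$, with $a,b,c$ atoms, such that:

1. no atom occurs in the same argument position of two summands;
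2. every occurring atom occurs in at least three summands.

Each occurring atom then appears once in each position, in three different records. Thus $a\mapsto b$ and $a\mapsto c$ are permutations of a finite set, and each $a$ has a tile. Call the sum *good* if these permutations commute and neighbouring tiles match, horizontally for the first permutation and vertically for the second. A good term exists exactly when a doubly periodic tiling does.

The ground terms that are not good form the union of finitely many nonempty sets $[\![\Delta_j,p_j]\!]$, for $1\le j\le k$ with $k\ge2$. Indeed, each failure is exhibited by at most three summands, with an optional variable $Y$ for the rest. An ill-formed summand is recognized from its head or an argument's head. A failure of (2) uses a constraint $A\#Y$, and a failure of commutation uses a constraint between two atom-variables. Repeated atoms and mismatched tiles need no constraints.

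We combine the patterns into one, in the spirit of [6]. Make their variables disjoint, and let $(\Delta'_j,d_j)$ be fresh renamed copies. Using nested pairs as tuples, put
$$s=\sum_{j=1}^k\langle d_1,\dots,d_{j-1},X,d_{j+1},\dots,d_k\rangle,\qquad t=\langle p_1,\dots,p_k\rangle+Z,$$
with contexts $\bigcup_j\Delta'_j$ and $\bigcup_j\Delta_j$. An instance of $s$ is an instance of $t$ exactly when the value of $X$ belongs to some $[\![\Delta_j,p_j]\!]$. So inclusion holds exactly when there is no doubly periodic tiling. ∎

## 7 Conclusion and Future Work

Over finite signatures of free, C and AC symbols, positive sentences about ground terms are decidable at every level of quantifier alternation. This makes the semantic generality order effective for the fragment of Corollary 12, while the full nominal language admits no general inclusion test modulo AC.

The procedure is a proof search. Explicit bounds, the complexity of the higher alternation levels, and a rule-based algorithm remain to be found.

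## References

1. F. Baader, K. U. Schulz. Unification in the union of disjoint equational theories: combining decision procedures. *J. Symbolic Computation* 21, 1996.
2. H. Comon. Complete axiomatizations of some quotient term algebras. *Theoretical Computer Science* 118, 1993.
3. V. G. Durnev. Undecidability of the positive ∀∃³-theory of a free semigroup. *Siberian Mathematical Journal* 36, 1995.
4. M. Fernández. AC complement problems: satisfiability and negation elimination. *J. Symbolic Computation* 22, 1996.
5. Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13, 1972.
6. T. Jiang, A. Salomaa, K. Salomaa, S. Yu. Decision problems for patterns. *J. Computer and System Sciences* 50, 1995.
7. R. Kaye. *Models of Peano Arithmetic.* Oxford University Press, 1991.
8. E. Kounalis, D. Lugiez, L. Pottier. A solution of the complement problem in associative-commutative theories. *MFCS*, 1991.
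9. D. Lugiez, J.-L. Moysset. Complement problems and tree automata in AC-like theories. *STACS*, 1993.
10. R. C. Lyndon. Properties preserved under homomorphism. *Pacific J. Mathematics* 9, 1959.
11. J. Marcinkowski. The ∃\*∀\* part of the theory of ground term algebra modulo an AC symbol is undecidable. *Information and Computation* 178, 2002.
12. D. Nantes-Sobrinho, M. Schmidt-Schauß, A. Baumgartner, T. Kutsia. Generalization problems with atom-variables in languages with binders and equational theories. arXiv:2502.19306, 2025.
13. *The RTA List of Open Problems*, Problem 25 (R. Treinen) and the remark following it.
14. M. Schmidt-Schauß, D. Nantes-Sobrinho. Nominal anti-unification with atom-variables. *FSCD*, 2022.
15. S. Shelah. *Classification Theory*, second edition. North-Holland, 1990.
16. R. Treinen. A new method for undecidability proofs of first order theories. *J. Symbolic Computation* 14, 1992.
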